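\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathfrak{R}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Analysis of Optimism under Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Howson, Pike-Burke and Filippi showed that stochastic delays cost optimistic
algorithms for episodic reinforcement learning only an additive term in the
regret, whether the policy is updated actively or lazily. We prove both of their
guarantees by one short argument. Its main step adds two bounds on the one-step
error, and shows that a delay acts like an increase in the $1/n$ coefficient of
the exploration bonus. There are no epochs to count, no sums to split into cases,
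and only one concentration inequality. The argument also sharpens the bounds:
under either updating rule, the leading term is unchanged and the penalty is at
most $H^2SA$ times the expected delay, up to logarithmic factors.
\end{abstract}

\section{Introduction}
In episodic reinforcement learning, a learner improves its policy using the
trajectories it has generated. When these trajectories arrive late, the learner
must plan with incomplete data, and it may repeat a mistake many times before
hearing about it.

\citet{HPF} bounded the resulting loss for optimistic model-based algorithms.
They studied \emph{active updating}, which plans again whenever feedback arrives,
and \emph{lazy updating}, which waits until a visitation count has grown by a
fixed factor. Their Theorems 1 and 2 show that each rule pays an additive penalty
proportional to the expected delay. The two proofs handle the delays in different
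ways and together use ten lemmas. This paper replaces them with a single
elementary argument.

\subsection{Related Work}
For stochastic bandits, \citet{JGS} bound the cost of delays by the number of
outstanding observations, and show that this number is at most about the expected
delay. Our inequality \eqref{eq:missing} is a version of their Lemma 2.
\citet{LRM} treat delayed trajectories. They multiply and divide by the total
visitation count, then split the sum according to whether the observed count
exceeds the maximal delay $\tau_{\max}$. For their policy optimisation algorithm,
this gives a term $H^2SA\tau_{\max}$.

\citet{HPF} adapt that split to active updating, losing a factor $\sqrt H$ in the
leading term for variance-based bonuses. For lazy updating, they count the epochs,
divide the episodes into three classes and extend the doubling trick.
\citet{YZW} give a short reduction for batched algorithms, and obtain a smaller
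penalty than ours with an elimination algorithm. Their reduction uses a different
updating rule and does not cover active updating, and its bound in terms of the
expected delay requires sub-exponential delays.

The parts of our proof that do not concern delays are known. Splitting the model
error at $V^*$ and absorbing the remainder into a factor $1+1/H$ are due to
\citet{AOM}; see \citet{AJKS} for a streamlined account. We use the law of total
variance as \citet{LH} and \citet{AOM} do. Trading a square-root term for a
variance and a $1/n$ term, and comparing variances up to constant factors, are
devices found in \citet{MDJ} and \citet{LO}. Lemma \ref{lem:stale}(a) is a
relative of the clipped comparison between counts and pseudo-counts in
\citet{KMD}.

\subsection{Contributions}
The simplification comes from the order of the steps. We first reduce the
one-step error to a term $D/n$, where $n$ is the count used for planning. We then
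cap this term at a level $G\le H$, and only afterwards account for the missing
data. If at most $\psi$ episodes are missing, this last step replaces $D$ by
$D+G\psi$ and $n$ by the total count, at the cost of a factor two. The coefficient
$D$ grows with the number of episodes, but the delay multiplies only $G$.

The updating rule enters through one inequality, which holds for active and lazy
updating by definition. The proofs below are complete and invoke no results from
the papers above.

\section{Preliminaries}
Consider a Markov decision process with $S$ states, $A$ actions and horizon $H$.
Each state-action-step triple $x=(s,a,h)$ has a known reward $R(x)\in[0,1]$ and an
unknown next-state distribution $P_x$. We write $P_xf=\sum_{s'}P_x(s')f(s')$.
Episode $k\in[K]$ starts in an arbitrary state $s_1^k$, follows a deterministic
policy $\pi_k$ and visits the triples $x_1^k,\dots,x_H^k$. Given the past,
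$s_{h+1}^k$ has distribution $P_{x_h^k}$. Let $V_h^\pi$ and $V_h^*$ be the value
function of $\pi$ and the optimal value function, both zero at $h=H+1$. The regret
is
\[
\Reg_K=\sum_{k=1}^K\bigl(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\bigr).
\]
Let $q_k(x)$ be the probability that the policy $\pi_k$, started from $s_1^k$,
visits $x$. Thus $\langle q_k,g\rangle=\sum_xq_k(x)g(x)$ is the mean of the sum of
$g$ along such an episode. Fix $\delta\in(0,1)$ and put
\[
T=KH,\qquad L=\log(8S^2AT/\delta)\ge2,\qquad Z=HSAL.
\]
We use $\land$ and $\lor$ for minimum and maximum. As in \citet{HPF}, $\lesssim$
hides constants, logarithmic factors and lower order terms. The terms that we hide
do not involve the delays and grow only poly-logarithmically in $K$.

\subsection{Optimistic Model-Based Algorithms}
A \emph{base algorithm} receives a set of trajectories, with visitation counts
$n(x)$ and empirical transitions $\hat P_x$ (arbitrary if $n(x)=0$). It returns a
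policy $\pi$ and functions $\tilde V_h$, with $\tilde V_{H+1}=0$, such that for all
$s$, $h$ and $x=(s,\pi(s,h),h)$,
\begin{equation}\label{eq:base}
\tilde V_h(s)\le H\land\bigl(R(x)+\hat P_x\tilde V_{h+1}+\beta(x)\bigr),
\qquad
\beta(x)=\frac{B_1(x)}{\sqrt{1\lor n(x)}}+\frac{B_2}{1\lor n(x)}.
\end{equation}
Here $B_1(x)\ge0$ may depend on the data and $B_2\ge0$ is a constant. Being an
inequality, \eqref{eq:base} includes the clipped recursion that \citet{HPF} take
from \citet{NPB}.

\begin{assumption}\label{ass:base}
With probability at least $1-\delta/2$, every call to the base algorithm satisfies
$\tilde V_h(s)\ge V_h^*(s)$ and $(\hat P_x-P_x)V_{h+1}^*\le\beta(x)$ for all
$x=(s,a,h)$.
\end{assumption}

This is Assumption 1 of \citet{HPF} together with their standing hypothesis of
optimism (their Appendix B.1), with the confidence level rescaled. We may set
$C=0$ if $(\hat P_x-P_x)\tilde V_{h+1}\le\beta(x)$ also holds on this event. The
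choice $C=1$ is always allowed.

\section{Delayed Feedback}
The trajectory of episode $i$ is available at the start of episode $k$ if
$i+\tau_i<k$.

\begin{assumption}\label{ass:delay}
The delays $\tau_1,\tau_2,\dots$ are i.i.d.\ and non-negative, with mean
$\E[\tau]<\infty$.
\end{assumption}

Let $N_k(x)$ count all visits to $x$ before episode $k$. Among these, let
$M_k(x,s')$ count those followed by $s'$, and let $N_k'(x)$ count those available
at the start of episode $k$. An episode visits $x$ at most once, so
$N_k\le N_k'+S_k$, where $S_k=\#\{i<k:i+\tau_i\ge k\}$.

Episode $k$ uses the latest output of the base algorithm, which we mark with the
index $k$. Its counts are $n_k=N_j'$, where $j\le k$ is the episode of the latest
call. We call the updating rule \emph{prompt} if
\begin{equation}\label{eq:prompt}
N_k'(x)\le2n_k(x)+1\qquad\text{for all $k$ and $x$.}
\end{equation}

\subsection{Bounding the Missing Information}
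The only concentration inequality we need is the following standard Chernoff
bound.

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, let
$\mu_i=\E[X_i\mid\mathcal F_{i-1}]$ and let $|\lambda|\le1$. With probability at
least $1-e^{-L}$, we have $\lambda\sum_iX_i\le(\lambda+\lambda^2)\sum_i\mu_i+L$.
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$ and $X_i^2\le X_i$, we have
$\E[e^{\lambda X_i}\mid\mathcal F_{i-1}]\le e^{(\lambda+\lambda^2)\mu_i}$. Hence
$\exp(\lambda\sum_iX_i-(\lambda+\lambda^2)\sum_i\mu_i)$ has mean at most one.
Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:event}
Under Assumption \ref{ass:delay}, with probability at least $1-\delta/2$,
\begin{align}
S_k&\le\psi:=2\E[\tau]+L&&\text{for all }k\le K,\label{eq:missing}\\
M_k(x,s')&\le(1+1/H)N_k(x)P_x(s')+HL&&\text{for all }k\le K,\ x,\ s',
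\label{eq:transitions}\\
\sum_{k=1}^K\Bigl\langle q_k,\frac1{N_k+1}\Bigr\rangle&\le6Z.\label{eq:harmonic}
\end{align}
\end{lemma}
\begin{proof}
Each inequality is an instance of Lemma \ref{lem:chernoff}. For
\eqref{eq:missing}, take $\lambda=1$ and the independent indicators of
$\{\tau_i\ge k-i\}$, $i<k$. Their means sum to at most
$\sum_{m\ge1}\mathbb P(\tau\ge m)\le\E[\tau]$.

For \eqref{eq:transitions}, with $x=(s,a,h)$, take $\lambda=1/H$ and the
indicators of $\{x_h^i=x,\,s_{h+1}^i=s'\}$, $i<k$. Given the past up to $x_h^i$,
the $i$-th has mean $\mathbf 1\{x_h^i=x\}P_x(s')$.

For \eqref{eq:harmonic}, take $\lambda=-1/2$ and
$X_k=H^{-1}\sum_h1/(N_k(x_h^k)+1)$, conditioning on the past up to the choice of
$\pi_k$ and $s_1^k$. The left side of \eqref{eq:harmonic} is then
$H\sum_k\mu_k\le2H\sum_kX_k+4HL$. The $m$-th visit to a triple contributes $1/m$
to $H\sum_kX_k$, so $H\sum_kX_k\le HSA(1+\log K)\le Z$.

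A union bound over these $K+S^2AT+1\le3S^2AT$ instances completes the proof.
\end{proof}

Let $\mathcal E$ be the intersection of the events in Assumption \ref{ass:base}
and Lemma \ref{lem:event}, so that $\mathbb P(\mathcal E)\ge1-\delta$. All
remaining bounds hold pointwise on $\mathcal E$. The next lemma contains our whole
treatment of the missing data. We read $D/0$ as $+\infty$ and write
$\kappa=2\psi+HSL$.

\begin{lemma}\label{lem:stale}
On $\mathcal E$, a prompt rule satisfies the following for all $k\le K$ and $x$.
\begin{itemize}
\item[(a)] If $D,G\ge0$, then
$\displaystyle G\land\frac D{n_k(x)}\le\frac{2(D+G\psi)}{N_k(x)+1}$.
\item[(b)] If $n_k(x)\ge1$ and $0\le f\le F$, then
$\displaystyle\hat P_x^kf\le\Bigl(1+\frac1H\Bigr)P_xf+\frac{F\kappa}{n_k(x)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $n=n_k(x)=N_j'(x)$.

(a) Call the left side $u$. Adding $nu\le D$ and $\psi u\le G\psi$ gives
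$(n+\psi)u\le D+G\psi$. By \eqref{eq:prompt}, \eqref{eq:missing} and $\psi\ge2$,
we have $N_k(x)+1\le2n+2+\psi\le2(n+\psi)$.

(b) Every observed transition has taken place, and $N_j(x)\le n+\psi$. So
\eqref{eq:transitions} gives
\[
n\hat P_x^k(s')\le M_j(x,s')\le(1+1/H)(n+\psi)P_x(s')+HL.
\]
Multiply by $f(s')/n$ and sum over $s'$.
\end{proof}

\section{Regret of the Meta-Algorithms}
Write $\Delta_h^k=\tilde V_h^k-V_h^{\pi_k}$. On $\mathcal E$, we have
$0\le\tilde V_h^k-V_h^*\le\Delta_h^k\le H$. Both theorems use the following
decomposition, which turns a one-step bound into a regret bound.

\begin{lemma}\label{lem:decomposition}
Consider a prompt rule and an outcome in $\mathcal E$. Suppose that numbers
$D,G\ge0$ and functions $c_k\ge0$ satisfy
\[
\Delta_h^k(s)\le\Bigl(1+\frac2H\Bigr)P_x\Delta_{h+1}^k+c_k(x)
+\Bigl(G\land\frac D{n_k(x)}\Bigr)
\]
for all $k,h,s$, where $x=(s,\pi_k(s,h),h)$. Then
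\[
\Reg_K\le e^2\Bigl(\sum_{k=1}^K\langle q_k,c_k\rangle+12(D+G\psi)Z\Bigr).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:stale}(a) to the last term and unroll the recursion over $h$.
As $\Delta_{H+1}^k=0$ and $(1+2/H)^H\le e^2$,
\[
V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\le\Delta_1^k(s_1^k)
\le e^2\Bigl\langle q_k,\ c_k+\frac{2(D+G\psi)}{N_k+1}\Bigr\rangle.
\]
Sum over $k$ and use \eqref{eq:harmonic}.
\end{proof}

\subsection{Active Updating}
Active updating calls the base algorithm in the first episode and whenever new
feedback is available. Hence $n_k=N_k'$, and the rule is prompt.

\begin{theorem}[Active Updating]\label{thm:active}
Let Assumptions \ref{ass:base} and \ref{ass:delay} hold, and let $B>0$ be a uniform
upper bound on $B_1$. Put $G=H$ if $C=1$, and $G=H\land2(B+B_2)$ if $C=0$. With
probability at least $1-\delta$, active updating, or any other prompt rule,
satisfies
\[
\Reg_K\le300\Bigl(B\sqrt{ZT}+(B_2+CH^2SL+G\psi)Z\Bigr).
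\]
In particular,
\[
\Reg_K\lesssim B\sqrt{HSAT}+\bigl(H\land\max\{B,B_2,CH^2S\}\bigr)HSA\,\E[\tau].
\]
\end{theorem}

Dropping the minimum with $H$ gives Theorem 1 of \citet{HPF}.

\begin{proof}
Work on $\mathcal E$. Fix $k,h,s$ and $x=(s,\pi_k(s,h),h)$. We omit $k$ and $x$
from the notation, and functions without a step index are taken at step $h+1$.
Subtract $V_h^\pi(s)=R+PV^\pi$ from \eqref{eq:base}, then use Assumption
\ref{ass:base} and the definition of $C$:
\begin{equation}\label{eq:bellman}
\Delta_h(s)\le P\Delta+\beta+(\hat P-P)\tilde V
\le P\Delta+2\beta+C(\hat P-P)(\tilde V-V^*).
\end{equation}
Since $\beta\le B+B_2$ and $\Delta_h(s)\le H$, we have $\Delta_h(s)\le P\Delta+G$
for every $n\ge0$.

Now let $n\ge1$ and $\theta>0$. Apply Lemma \ref{lem:stale}(b) to
$f=\tilde V-V^*\le\Delta$ with $F=H$, and use
$2B_1/\sqrt n\le B_1^2/\theta+\theta/n$. Then \eqref{eq:bellman} gives
\begin{equation}\label{eq:onestep}
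\Delta_h(s)\le\Bigl(1+\frac1H\Bigr)P\Delta+\frac{B_1^2}\theta
+\frac{\theta+2B_2+CH\kappa}n.
\end{equation}
Together, these two bounds give the hypothesis of Lemma \ref{lem:decomposition}
with $c_k=B^2/\theta$ and $D=\theta+2B_2+CH\kappa$. As
$CH\kappa\le2G\psi+CH^2SL$,
\[
\Reg_K\le e^2\Bigl(\frac{B^2T}\theta+12(\theta+2B_2+CH^2SL+3G\psi)Z\Bigr).
\]
Take $\theta=B\sqrt{T/Z}$.
\end{proof}

\subsection{Lazy Updating}
Fix $\alpha\ge1$. Lazy updating calls the base algorithm in the first episode, and
again in episode $k$ if $N_k'(x)\ge(1+1/\alpha)(1\lor n_{k-1}(x))$ for some $x$. In
each episode, either $n_k=N_k'$ or $N_k'<2(1\lor n_k)$ at every triple. So the rule
is prompt, as is any variant that triggers earlier at zero counts.

The guarantee for lazy updating refers to $\hat\Reg_K(\mathrm{Base})$, the regret
bound of the base algorithm under immediate feedback. In the proof of
\citet[Appendix A.4]{HPF}, this stands for the bound obtained by summing the
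bonuses, namely $\sqrt{HSA\sum_{k,h}B_1^2}$ plus lower order terms. They bound the
inner sum by $B^2T$ for constant $B_1$, and refer to earlier analyses for a bound
of order $HT$ when $B_1^2$ is an empirical variance. We use the same bound, and
prove the variance estimate too. Suppose that, whenever $n_k(x)\ge1$,
\begin{equation}\label{eq:envelope}
B_1^k(x)^2\le w_k(x)+b\Var_{\hat P_x^k}(\tilde V_{h+1}^k),
\qquad\text{and put}\qquad W=\sum_{k=1}^K\langle q_k,w_k\rangle.
\end{equation}
Here $b\ge0$ is a constant, $w_k\ge0$ may depend on the data, and we take $C=1$ if
$b>0$. Define
\[
\hat\Reg_K(\mathrm{Base})=\sqrt{Z(W+bHT)}+(B_2+bH^2+CH^2SL)Z.
\]
Condition \eqref{eq:envelope} excludes no algorithm, since $w_k=(B_1^k)^2$ and
$b=0$ always satisfy it. A constant $B_1=B$ gives $W=B^2T$ and $b=0$, while a
variance bonus gives $W=0$.

\begin{theorem}[Lazy Updating]\label{thm:lazy}
Let Assumptions \ref{ass:base} and \ref{ass:delay} hold. With probability at least
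$1-\delta$, lazy updating with $\alpha\ge1$, or any other prompt rule, satisfies
\[
\Reg_K\le600\bigl(\hat\Reg_K(\mathrm{Base})+H\psi Z\bigr)
\lesssim\hat\Reg_K(\mathrm{Base})+H^2SA\,\E[\tau].
\]
\end{theorem}

Theorem 2 of \citet{HPF} multiplies the last two terms by $1+1/\alpha$ and
$1/\log(1+1/\alpha)$, respectively. Both factors exceed one, so their bound
follows. Their condition $K\ge SA$ is not needed.

\begin{proof}
We keep the notation of the previous proof. Inequality \eqref{eq:onestep} did not
use $B_1\le B$, so it still holds for $n\ge1$. Let $\sigma^2=\Var_P(V^\pi)$ and
$f=(\tilde V-PV^\pi)^2$. Then $f\le H^2$ and $f\le2(V^\pi-PV^\pi)^2+2H\Delta$. The
mean minimises the mean squared deviation, so Lemma \ref{lem:stale}(b) gives
\[
\Var_{\hat P}(\tilde V)\le\hat Pf\le2Pf+\frac{H^2\kappa}n
\le4\sigma^2+4HP\Delta+\frac{H^2\kappa}n.
\]
Substitute this and \eqref{eq:envelope} into \eqref{eq:onestep}. For
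$\theta>4bH^2$, recalling that $C=1$ if $b>0$, we obtain
\[
\Delta_h(s)\le\Bigl(1+\frac2H\Bigr)P\Delta+\frac{w+4b\sigma^2}\theta
+\frac{\theta+2B_2+2CH\kappa}n.
\]
As $\Delta_h(s)\le H$ for every $n\ge0$, Lemma \ref{lem:decomposition} applies with
$G=H$, $c_k=(w_k+4b\sigma_k^2)/\theta$ and $D=\theta+2B_2+2CH\kappa$.

Along an episode of a fixed policy $\pi$, the terms
$R(x_h)+V_{h+1}^\pi(s_{h+1})-V_h^\pi(s_h)$ are martingale differences. They have
conditional variances $\sigma^2(x_h)$ and sum to the centred return. Hence
$\langle q_k,\sigma_k^2\rangle$ is the variance of a return in $[0,H]$, which is at
most $H^2/4$. Writing $U=W+bHT$, we conclude that
\[
\Reg_K\le e^2\Bigl(\frac U\theta+12(\theta+2B_2+2CH^2SL+5H\psi)Z\Bigr).
\]
On $\mathcal E$, this holds for all $\theta>4bH^2$ at once. Take
$\theta=\sqrt{U/Z}+4bH^2+H$.
\end{proof}

\subsection{Discussion}
Each theorem applies to both updating rules. Thus active updating needs neither the
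extra $\sqrt H$ in the leading term nor the larger delay penalty for $C=1$, and the
bound for lazy updating involves no trade-off in $\alpha$. Table \ref{tab:bounds}
shows the effect for active updating. As in \citet{HPF}, the entries are
conditional on the form \eqref{eq:base} and on Assumption \ref{ass:base}. For
constant $B_1$, our use of a single harmonic sum costs logarithmic factors compared
with summing $1/\sqrt n$ directly.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Base Algorithm & Bonus & $\hat\Reg_K$ & Active Updating in \citet{HPF}\\
\midrule
UBEV, UCBVI-CH & $B=H$ & $H^{3/2}\sqrt{SAT}$ & $\hat\Reg_K+H^3S^2A\,\E[\tau]$\\
UCRL2, KL-UCRL & $B=H\sqrt S$ & $H^{3/2}S\sqrt{AT}$ & $\hat\Reg_K+H^2S^{3/2}A\,\E[\tau]$\\
UCRL2B & $b=\Gamma$ & $H\sqrt{S\Gamma AT}$ & $\sqrt H\hat\Reg_K+H^2S^2A\,\E[\tau]$\\
$\chi^2$-UCRL & $b=S$ & $HS\sqrt{AT}$ & $\sqrt H\hat\Reg_K+H^2S^2A\,\E[\tau]$\\
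UCBVI-BF & $b=1$ & $H\sqrt{SAT}$ & $\sqrt H\hat\Reg_K+H^3S^2A\,\E[\tau]$\\
\bottomrule
\end{tabular}
\caption{Theorem \ref{thm:lazy} replaces every entry of the last column by
$\hat\Reg_K+H^2SA\,\E[\tau]$. Logarithms and lower order terms are omitted, and
$\Gamma$ bounds the support size of each $P_x$. For UCBVI-BF, see also Appendix
\ref{app:bf}.}
\label{tab:bounds}
\end{table}

The meaning of $\hat\Reg_K(\mathrm{Base})$ matters: it cannot be replaced by the
actual regret of the base algorithm on the given problem. Let $H=2$. Both actions
pay one at the first step, after which action 1 leads to a state paying zero and
action 2 to a state paying one. With $B_1=\sqrt K$, both actions always have
optimistic value two. Break this tie by choosing action 2 exactly when action 1 has
been observed once. The regret is one without delays, but at least $K-1$ under
either updating rule when $\tau\equiv1$.

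\section{Conclusion}
The additive cost of delays follows from two facts: the one-step error of an
optimistic algorithm is capped, and the counts it uses are not far behind the true
counts. Combining them before summing over episodes treats active and lazy updating
together. The delays enter only through \eqref{eq:missing}, so the same proofs cover
any delay process that leaves at most $\psi\ge2$ episodes outstanding, provided
Assumption \ref{ass:base} holds.

\appendix
\section{The Additional Bonus of UCBVI-BF}\label{app:bf}
This appendix concerns only the last row of Table \ref{tab:bounds}. \citet{HPF}
model UCBVI-BF by a variance bonus, but the bonus of \citet{AOM} has one more term.
For $h<H$, it corresponds to taking $w_k(x)$ to be a constant multiple of
$\hat P_x^kf$, where
\[
f(s')=H^2\land\frac\Lambda{\sum_an_k(s',a,h+1)},\qquad\Lambda=O(H^3S^2AL^2).
\]
We set $w_k(x)=0$ if $n_k(x)=0$, and also at step $H$, where the clipped bonus is
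zero. With $x'=(s',\pi_k(s',h+1),h+1)$, Lemma \ref{lem:stale} gives
\[
f(s')\le\frac{2(\Lambda+H^2\psi)}{N_k(x')+1},\qquad
\hat P_x^kf\le2P_xf+\Bigl(H^2\land\frac{H^2\kappa}{n_k(x)}\Bigr)
\le2P_xf+\frac{2H^2(\kappa+\psi)}{N_k(x)+1}.
\]
Averaging over $q_k$ and using \eqref{eq:harmonic} gives
$W=O((\Lambda+H^2\kappa)Z)$. Hence
$\sqrt{ZW}=O((\sqrt\Lambda+H^2SL+H\psi)Z)$, and the bound
$H\sqrt{SAT}+H^2SA\,\E[\tau]$ is unaffected.

\end{document}
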